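# How Much Entropy Does a Locally Random Sequence of Qubits Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhojraj proved that the initial segments $\rho_n$ of a computable quantum Schnorr random state have von Neumann entropy $H(\rho_n)=n-o(n)$. We determine how much entropy is needed when the tests cannot use entanglement. Call a state *locally random* if measuring its qubits one at a time, in their given order and in arbitrary adaptively chosen bases, always yields a distribution absolutely continuous with respect to Lebesgue measure. We prove: (1) There is a locally random state with $H(\rho_n)\le h(n)$ for all $n$ iff $\sum_n2^{-sh(n)}<\infty$ for every $s>1$. Here $h$ is any non-negative function. (2) Some computable locally random state has $H(\rho_n)\le\log_2n$ for all $n$, while every computable measurement random state has $\limsup_nH(\rho_n)/\log_2n\ge1$. (3) Some computable state with $H(\rho_n)\le(2+o(1))\log_2n$ is dominated by a multiple of the tracial state on all fully separable positive operators.

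## 1. Introduction

We characterize the entropy bounds that an infinite sequence of qubits can obey while looking random to an observer who measures its qubits in order. The threshold is $\log n$. Below it, non-adaptive Pauli measurements expose the state. At the threshold, a single computable state defeats all adaptive strategies, computable or not.

### 1.1. Quantum algorithmic randomness and entropy

Nies and Scholz [17] model an infinite sequence of qubits by a *state*, a coherent sequence $\rho=(\rho_n)_n$ of density matrices. They test its randomness with projections of small normalized trace. Diagonal states are measures on Cantor space, and for these the theory becomes an effective version of absolute continuity [18].

Bhojraj [4] connected randomness to the von Neumann entropy. He showed that $H(\rho_n)/n\to1$ for every computable quantum Schnorr random $\rho$. He also introduced *strong quantum randomness*, whose tests need not be computable, and derived it from the hypothesis that $n-H(\rho_n)$ is bounded along a subsequence.

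### 1.2. Motivation

The tests which detect low entropy in [4] project onto the leading eigenvectors of $\rho_n$. Performing one generally requires a joint measurement of $n$ qubits. We ask what remains of the entropy bound if each qubit has to be measured as it arrives.

One fixed sequence of bases gives no bound at all. The state $|+\rangle\otimes|+\rangle\otimes\cdots$ has entropy zero and produces fair coin tosses in the standard basis. So the state must be required to look random in all bases. This is the idea of *measurement randomness* [3], which quantifies over computable non-adaptive choices of bases. The computable measurement random state built in [3] is not quantum Martin-Löf random, but its eigenvalues give $H(\rho_n)=n-O(\log n)$. It leaves open whether entropy rate one is necessary.

Here is why the answer is logarithmic. Suppose the qubits are emitted by a well scrambled quantum memory of dimension $D_n$, so that $H(\rho_n)\le\log D_n$. Given the earlier outcomes, the memory is in a pure state, and the next outcome typically has a bias of order $D_n^{-1/2}$. Kakutani's theorem [13] then suggests the condition $\sum_n1/D_n<\infty$. Two things need proof. No state, however it is designed, has substantially smaller biases. And no strategy can steer a suitably chosen memory towards states with substantially larger biases.

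### 1.3. Related work

Local measurements reveal little about generic quantum states [1, 5, 11], but those states have entropy proportional to $n$ across a balanced cut. Our examples are built from sequentially generated matrix product states [8, 19] with random unitaries [10].

The closest calculation is that of Lami, De Nardis and Turkeshi [14]. They found the ensemble moments of the outcome probabilities of a random matrix product state in the standard basis, with a crossover when the bond dimension is proportional to the number of qubits. This is the scale that appears here. Their result concerns one basis and one ensemble. Our lower bound covers every state, and our construction handles all strategies simultaneously.

Lancien and Winter [15] give lower bounds on local distinguishability with a factor exponentially small in the number of parties. For comparison with the maximally mixed state, Lemma 4.1 avoids this factor. Low entanglement can also be hidden from computationally bounded observers [7]. Our observers have no computational bound.

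### 1.4. Overview and results

Section 2 contains the definitions.

- Section 3 states the characterization (Theorem 3.1) and its version for computable states (Theorem 3.2), and proves the lower bounds.
- Section 4 proves the finite dimensional lemma on which the lower bounds rest.
- Section 5 describes the states used in the constructions.
- Section 6 bounds the biases available to adaptive strategies.
- Section 7 completes the proofs of Theorems 3.1 and 3.2.
- Section 8 shows that entropy $(2+o(1))\log n$ suffices against all separable tests.

## 2. Preliminaries

We write $2^n$ for the set of bitstrings of length $n$, $2^\omega$ for Cantor space and $\mu$ for Lebesgue measure on it. The logarithms $\log$ and $\ln$ have bases $2$ and $e$. Prefix-free complexity is denoted by $K$. The letter $C$ stands for absolute constants whose values may change.

We use the usual volume bound: for $0<\eta\le1$, any subset of the unit ball of an $m$-dimensional real normed space contains an $\eta$-net of size at most $(3/\eta)^m$.

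### 2.1. Quantum information

The entropy $H(\sigma)$ of a density matrix $\sigma$ is $-\operatorname{Tr}(\sigma\log\sigma)$. It is at most $\log\operatorname{rank}\sigma$, and it satisfies (see Section 11.3 of [16])
$$\sum_ip_iH(\sigma_i)\le H\Big(\sum_ip_i\sigma_i\Big)\le\sum_ip_iH(\sigma_i)-\sum_ip_i\log p_i.\tag{2.1}$$
The following consequence is well known.

**Lemma 2.1.** *Measure the first part of a bipartite density matrix $\sigma$ in an orthonormal basis. If outcome $x$ has probability $p_x$ and leaves the second part in the state $\sigma_x$, then $\sum_xp_xH(\sigma_x)\le H(\sigma)$.*

*Proof.* Purify $\sigma$ by a third system, whose state $\sigma'$ then has entropy $H(\sigma)$. Given $x$, the second and third systems are jointly pure, so the conditional state $\sigma'_x$ of the third has entropy $H(\sigma_x)$. Apply (2.1) to $\sigma'=\sum_xp_x\sigma'_x$. ∎

### 2.2. Measuring a state

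A *state* is a sequence $\rho=(\rho_n)_{n\ge1}$, where $\rho_n$ is a density matrix on $n$ qubits and tracing out the last qubit of $\rho_{n+1}$ gives $\rho_n$. It is *computable* if the $\rho_n$ form a computable sequence of matrices with algebraic entries. For an operator $T$ on the first $n$ qubits, put $\rho(T)=\operatorname{Tr}(\rho_nT)$ and $\tau(T)=2^{-n}\operatorname{Tr}T$. We identify a tuple $(z_1,\dots,z_n)$ of vectors in $\mathbb C^2$ with its tensor product.

**Definition 2.2.** A *strategy* $S$ assigns to each bitstring $x$ an orthonormal basis $(s_{x0},s_{x1})$ of $\mathbb C^2$. For $x\in2^n$ let $S(x)=s_{x\restriction1}\otimes\cdots\otimes s_{x\restriction n}$. The *outcome measure* $\mu^S_\rho$ on $2^\omega$ is given by
$$\mu_\rho^S(x)=\langle S(x)|\rho_n|S(x)\rangle.$$
The strategy is *non-adaptive* if the basis depends only on the length of $x$. A *Pauli system* is a non-adaptive strategy which uses only the eigenbases of the Pauli matrices $\mathsf X,\mathsf Y,\mathsf Z$.

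**Definition 2.3.** A state $\rho$ is *locally random* if $\mu^S_\rho\ll\mu$ for every strategy $S$. It is *Pauli random* if this holds for every Pauli system. Following [3], it is *measurement random* if, for every computable non-adaptive $S$, the Martin-Löf random sequences have $\mu_\rho^S$-measure one.

Local randomness implies the other two notions. It is the analogue of strong quantum randomness for tests whose projections all come from one strategy.

## 3. Local randomness and entropy

Our main results are the following.

**Theorem 3.1.** *For a function $h:\{1,2,\dots\}\to[0,\infty)$ the following are equivalent.*

1. *Some locally random state has $H(\rho_n)\le h(n)$ for all $n$.*
2. *Some Pauli random state has $H(\rho_n)\le h(n)$ for all $n$.*
3. *$\sum_n2^{-sh(n)}<\infty$ for every $s>1$.*

**Theorem 3.2.**

(a) *If $\rho$ is computable and measurement random, then $\sum_n2^{-sH(\rho_n)}<\infty$ for every $s>1$. In particular,*
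$$\limsup_n\frac{H(\rho_n)}{\log n}\ge1\qquad\text{and}\qquad H(\rho_n)\ge(1-o(1))K(n).$$

(b) *There is a computable locally random state with $H(\rho_n)\le\log n$ for all $n$.*

**Remark 3.3.** Taking $h(n)=\log n$ shows that the series $\sum_n 2^{-sH(\rho_n)}$ can diverge at $s=1$. The entropy of a locally random state tends to infinity, but it may do so arbitrarily slowly along a subsequence. Indeed, for any $n_1<n_2<\cdots$, condition (3) holds if $h(n_j)=\log j$ and $h(n)=\log n$ elsewhere.

The implication (1)⇒(2) is trivial. We prove (2)⇒(3) and Theorem 3.2(a) now, and the remaining statements in Section 7.

Let $\Omega$ consist of the six vectors in the three Pauli bases. For a density matrix $\sigma$ on $\ell$ qubits and $z\in\Omega^\ell$, put $Q_\sigma(z)=2^\ell\langle z|\sigma|z\rangle$. If $\sigma$ is measured in uniformly random Pauli bases, $Q_\sigma$ is the density of the result with respect to the uniform distribution on $\Omega^\ell$. With $z$ uniform, we have $\mathbb E\,Q_\sigma=1$. Define
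$$\Delta(\sigma)=\mathbb E\big(\sqrt{Q_\sigma}-1\big)^2=2-2\,\mathbb E\sqrt{Q_\sigma}.$$
Lemma 4.1 below says that if some set of at most $r$ eigenvalues of $\sigma$ has sum at least $\delta$, then
$$\binom\ell k\ge\frac{32r}{\delta^2}\quad\Longrightarrow\quad\Delta(\sigma)\ge\frac{\delta^2}{88\cdot16^k\,r}.\tag{3.1}$$

**Proof of Theorem 3.1, (2)⇒(3).**

*Proof sketch:* A short block of qubits ending at a position of entropy at most $t$ contributes about $2^{-t}$ to a sum of conditional Hellinger distances. As in the criterion of Kabanov, Liptser and Shiryaev [12], absolute continuity keeps this sum bounded. So there cannot be many more than $2^t$ such positions.

*Proof details:* Let $\rho$ be Pauli random. Let $\lambda$ be the uniform measure on $\Omega^\omega$, and let $\nu$ be the measure with density $Q_n:=Q_{\rho_n}$ on the first $n$ coordinates. Put $Q_0=1$. A point of $\Omega^\omega$ is a Pauli system together with a sequence of outcomes, so Fubini's theorem gives $\nu\ll\lambda$. The non-negative $\lambda$-martingale $(Q_n)_n$ is therefore bounded $\nu$-almost surely.

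Fix an integer $k\ge2$ and put $\varepsilon=1/k$. Choose $B$ with $\nu(\sup_nQ_n>B)\le\varepsilon/4$. Given $t\ge1$, set
$$r=2^{t/(1-\varepsilon)^2},\qquad\ell=\big\lceil k(32r/\varepsilon^2)^{1/k}\big\rceil,\qquad\gamma=\frac{\varepsilon^2}{88\cdot16^k\,r}.$$
Then $\binom\ell k\ge(\ell/k)^k\ge32r/\varepsilon^2$.

Suppose that $0=n_0<n_1<\dots<n_J$ satisfy $n_j-n_{j-1}\ge\ell$ and $H(\rho_{n_j})\le t$ for $1\le j\le J$. We bound $J$. Let $\sigma_j$ be the state of qubits $n_{j-1}+1,\dots,n_j$ conditioned on $z_1,\dots,z_{n_{j-1}}$. Lemma 2.1, applied to each choice of bases, gives $\mathbb E_\nu H(\sigma_j)\le t$.

Call $j$ *good* if $H(\sigma_j)\le t/(1-\varepsilon)$. By Markov's inequality this has probability at least $\varepsilon$. If $j$ is good, the eigenvalues of $\sigma_j$ below $1/r$ have sum at most $H(\sigma_j)/\log r\le1-\varepsilon$. There are at most $r$ other eigenvalues, so (3.1) gives $\Delta(\sigma_j)\ge\gamma$.

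The number of good indices is at most $J$ and has mean at least $\varepsilon J$. Hence it is at least $\varepsilon J/2$ with probability at least $\varepsilon/2$.

The ratio $Q_{n_j}/Q_{n_{j-1}}$ is $Q_{\sigma_j}$ evaluated on the $j$th block. Thus
$$\mathbb E_\nu\big[(Q_{n_j}/Q_{n_{j-1}})^{-1/2}\,\big|\,z_1,\dots,z_{n_{j-1}}\big]=1-\tfrac12\Delta(\sigma_j)\le e^{-\Delta(\sigma_j)/2}.$$
Iterating, and then restricting to the event that $\sup_nQ_n\le B$ and at least $\varepsilon J/2$ indices are good, we obtain
$$1\ge\mathbb E_\nu\Big[Q_{n_J}^{-1/2}\exp\Big(\tfrac12\sum_{j\le J}\Delta(\sigma_j)\Big)\Big]\ge\frac\varepsilon4\,B^{-1/2}e^{\varepsilon J\gamma/4}.$$
So $J=O(r)$, with a constant depending only on $\rho$ and $k$. Choosing the $n_j$ greedily shows that
$$|\{n:H(\rho_n)\le t\}|=O(r\ell)=O\big(2^{t(1+\varepsilon)/(1-\varepsilon)^2}\big).$$
Given $s>1$, take $k$ so large that $(1+\varepsilon)/(1-\varepsilon)^2<s$. Summing over integers $t$ gives $\sum_n2^{-sH(\rho_n)}<\infty$, which implies (3). ∎

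**Proof of Theorem 3.2(a).** We show that $\rho$ is Pauli random. Suppose instead that $\mu_\rho^S(E)>\delta$ for a Pauli system $S$, a $\mu$-null Borel set $E$ and a rational $\delta>0$. We may enlarge $E$ so that it is closed under changing finitely many bits. Changing finitely many bases does not affect the joint distribution of the later outcomes. So $\mu_\rho^{S'}(E)>\delta$ for every Pauli system $S'$ which eventually agrees with $S$.

Cover $E$ by an open set of measure at most $2^{-m}$ and approximate that set from inside by clopen sets. It follows that every finite sequence of Pauli bases has a proper extension, of some length $n$, under which some $F_m\subseteq2^n$ of size at most $2^{n-m}$ has probability greater than $\delta$.

As $\rho$ is computable, we can search for such extensions for $m=1,2,\dots$ in turn. This defines a computable Pauli system. With probability at least $\delta$, its outcome has a prefix in $F_m$ for infinitely many $m$, and is therefore not Martin-Löf random. This contradicts measurement randomness.

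The series now converges by (2)⇒(3). This rules out an eventual bound $H(\rho_n)\le\theta\log n$ with $\theta<1$. For rational $s>1$ the terms of the series are uniformly computable, so the coding theorem gives $K(n)\le sH(\rho_n)+O(1)$. ∎

## 4. A lemma on Pauli measurements

Many vectors in a space of small dimension must have sizeable inner products. This is the principle behind the Welch bound [20]. We apply it to the Gram matrix defined by $\sigma$ on a family of orthogonal product vectors. The vectors are chosen to differ in few positions, so that each inner product is determined by a few values of $Q_\sigma$.

**Lemma 4.1.** *Let $\sigma$ be a density matrix on $\ell$ qubits, and suppose that some set of at most $r$ of its eigenvalues has sum at least $\delta>0$. If $\binom\ell k\ge32r/\delta^2$, then*
$$\Delta(\sigma)\ge\frac{\delta^2}{88\cdot16^k\,r}.$$

*Proof.* Write $Q=Q_\sigma$, $\Delta=\Delta(\sigma)$ and $N=\binom\ell k$. We may assume $\Delta\le\delta/8$, since otherwise the conclusion holds. Let $\sigma'\le\sigma$ be the part of the spectral decomposition belonging to the given eigenvalues, and put $Q'(z)=2^\ell\langle z|\sigma'|z\rangle$.

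Let $z$ be uniform in $\Omega^\ell$. For a set $a$ of $k$ positions, let $z^a$ result from replacing each $z_i$, $i\in a$, by the other vector $z_i^\perp$ of its basis. Each $z^a$ is uniform. Define matrices, indexed by those $a$ with $Q(z^a)\le4$, by
$$G_{ab}=2^\ell\langle z^a|\sigma|z^b\rangle,\qquad G'_{ab}=2^\ell\langle z^a|\sigma'|z^b\rangle.$$
Since $0\le G'\le G$ and $G'$ has rank at most $r$,
$$\operatorname{Tr}G^2\ge\operatorname{Tr}G'^2\ge(\operatorname{Tr}G')^2/r.$$
Where $Q>4$, we have $Q'\le Q\le4(\sqrt Q-1)^2$. Hence $\mathbb E\operatorname{Tr}G'\ge N(\delta-4\Delta)\ge N\delta/2$, and so
$$\mathbb E\operatorname{Tr}G^2\ge\frac{N^2\delta^2}{4r}.\tag{4.1}$$

We next bound $\mathbb E\operatorname{Tr}G^2=\mathbb E\sum_{a,b}|G_{ab}|^2$ from above. The diagonal contributes $N\,\mathbb E[Q^21_{Q\le4}]\le4N$.

For the other entries, start from $|1\rangle\langle0|=(\mathsf X-i\mathsf Y)/2$. By symmetry, for each $y\in\Omega$ the operator $|y^\perp\rangle\langle y|$ is a combination of the projections onto the four vectors of $\Omega\setminus\{y,y^\perp\}$. The coefficients have modulus $1/2$ and sum zero. If $a\ne b$, use this expansion at each of the $j\le2k$ positions of the symmetric difference $a\triangle b$. We get
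$$G_{ab}=\sum_wc_w\,(Q(w)-1),\qquad\sum_w|c_w|^2=1.$$
Here $w$ ranges over the $4^j$ tuples which agree with $z^a$ outside $a\triangle b$ and use a different basis from $z$ at each position of $a\triangle b$.

For all $q\ge0$ we have $\min\{(q-1)^2,16\}\le11(\sqrt q-1)^2$, as one checks separately for $q\le5$ and $q\ge5$. Also $|G_{ab}|^2\le G_{aa}G_{bb}\le16$. So the Cauchy–Schwarz inequality gives
$$|G_{ab}|^2\le\sum_w\min\{(Q(w)-1)^2,16\}\le11\sum_w\big(\sqrt{Q(w)}-1\big)^2.$$
The right side is defined for every $z$. When $z$ is uniform, a uniformly chosen one of the $4^j$ tuples $w$ is uniform too. So the right side has mean $11\cdot4^j\Delta$.

Comparing with (4.1),
$$\frac{\delta^2}{4r}\le\frac4N+11\cdot16^k\Delta.$$
The hypothesis says that $4/N\le\delta^2/(8r)$, and the lemma follows. ∎

## 5. States generated by a small memory

At each step, our memory either gains half of a maximally entangled pair, whose other half is emitted, or emits one of its own qubits. From time to time it is scrambled by a unitary.

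**Definition 5.1.** A *zigzag* is a function $g:\omega\to\omega$ with $g(0)=0$ and $g(k)-g(k-1)=\pm1$ which changes direction only when its value is a perfect square. Step $k$ is *up* or *down* according to this sign. An *ascent* is a run of $2m-1$ up steps from height $(m-1)^2$ to height $m^2$. We put $\mathcal D=\{n:\text{step }n+1\text{ is down}\}$.

**Lemma 5.2.** *Let $f:\omega\to\{1,2,\dots\}$ be 1-Lipschitz. There is a zigzag $g\le f$, computable if $f$ is, such that $g(n)\ge f(n)-6\sqrt{f(n)}$ for all $n\in\mathcal D$.*

*Proof.* When $g(n)=m^2$, go up to $(m+1)^2$ if $(m+1)^2\le f(n+2m+1)$, and go down to $(m-1)^2$ otherwise. At $m=0$ the first case applies. The Lipschitz condition preserves $g\le f$ in both cases.

In the second case, every $n'$ with $n\le n'<n+2m-1$ has $f(n')<(m+1)^2+2m+1<(m+2)^2$ and $g(n')>(m-1)^2$. So $\sqrt{g(n')}\ge\sqrt{f(n')}-3$, which gives the claim. ∎

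*Construction of the state.* Fix a zigzag $g$. Let $\mathcal M_k=(\mathbb C^2)^{\otimes g(k)}$, a space of dimension $D_k=2^{g(k)}$. If step $k$ ends an ascent, choose a unitary $U_k$ on $\mathcal M_k$. Otherwise put $U_k=I$. For $z\in\mathbb C^2$ define $R_k(z):\mathcal M_{k-1}\to\mathcal M_k$ by
$$R_k(z)v=\begin{cases}2^{-1/2}\,U_k(v\otimes\bar z)&\text{if step $k$ is up,}\\(I\otimes\langle z|)\,v&\text{if step $k$ is down.}\end{cases}$$
This is conjugate-linear in $z$. For every orthonormal basis $(z,z^\perp)$, the map $v\mapsto(R_k(z)v,R_k(z^\perp)v)$ is an isometry. Starting from $1\in\mathcal M_0=\mathbb C$, put
$$v_n(z_1,\dots,z_n)=R_n(z_n)\cdots R_1(z_1)1,\qquad\psi_n=\sum_{x\in2^n}|x\rangle\otimes v_n(x),$$
where bits are read as standard basis vectors. Let $\rho_n$ result from tracing $\mathcal M_n$ out of $|\psi_n\rangle\langle\psi_n|$.

*Verification.* The vector $\psi_{n+1}$ arises from $\psi_n$ by an isometry acting on the memory. So $\rho$ is a state, and
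$$\operatorname{rank}\rho_n\le2^{g(n)},\qquad\langle z|\rho_n|z\rangle=\|v_n(z)\|^2\tag{5.1}$$
for every product vector $z$. We call $\rho$ a *$g$-state*.

In the estimates below, the unitaries at the ends of ascents are independent and Haar distributed. Write $\mathbb E_j$ for integration over those with index greater than $j$. The method of conditional expectations [9] turns such estimates into computable examples.

**Lemma 5.3.** *Let $W_n\ge0$, $n\ge1$, be continuous functions of $U_1,\dots,U_n$. Suppose there are constants $y_n$ with $\sum_ny_n<\infty$ such that $\mathbb E_jW_n\le y_n$ everywhere whenever $8j<n$. Then some $g$-state has $\sum_nW_n<\infty$. If $g$ is computable and the $W_n$ are uniformly computable, the state can be taken computable.*

*Proof.* Let $\Sigma_j=\sum_{n\le8j}\mathbb E_jW_n$. The hypothesis gives
$$\mathbb E_{j-1}\Sigma_j\le\Sigma_{j-1}+\sum_{8(j-1)<n\le8j}y_n.$$
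Choose the unitaries successively so that $\Sigma_j<\mathbb E_{j-1}\Sigma_j+2^{-j}$. This is automatic when $j$ does not end an ascent. Otherwise it defines a non-empty open set of unitaries, which contains one with algebraic entries. Under the computability assumptions both sides are computable reals, so such a unitary can be found by search. Finally, $\sum_{n\le j}W_n\le\Sigma_j\le1+\sum_ny_n$ for every $j$. ∎

## 6. Adaptive strategies

**Theorem 6.1.** *Let $g$ be a zigzag with $\sum_{n\in\mathcal D}2^{-g(n)+g(n)^{3/5}}<\infty$. There are a $g$-state $\rho$ and a constant $c$ such that, for every strategy and every $n$, the first $n$ outcomes have Shannon entropy at least $n-c$. In particular $\rho$ is locally random. If $g$ is computable, $\rho$ can be taken computable.*

There are too many strategies for a direct union bound. We instead work backwards from a down step, and consider the largest expected squared bias at that step as a function of the current memory vector. Going back over down steps averages this function over independent vectors. Going back over an ascent averages it over random orthonormal vectors. Both operations improve its concentration, until it is small on the whole unit sphere. From that point on, the earlier behaviour of the strategy is irrelevant.

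### 6.1. Random orthonormal vectors

The next inequality is the unitary version of a Brascamp–Lieb inequality of Barthe, Cordero-Erausquin, Ledoux and Maurey [2]. We include the heat flow proof, which goes back to Carlen, Lieb and Loss [6].

**Lemma 6.2.** *Let $w_1,\dots,w_d$ be distinct columns of a Haar unitary on $\mathbb C^D$, and let $f$ be positive and continuous on the unit sphere. Then*
$$\mathbb E\prod_{a\le d}f(w_a)^{1/2}\le\big(\mathbb Ef(w_1)\big)^{d/2}.$$

*Proof.* By approximation, assume $f$ is smooth. In terms of matrix units, the Lie algebra of $U(D)$ has the orthonormal basis $iE_{aa}$, $(E_{ab}-E_{ba})/\sqrt2$, $i(E_{ab}+E_{ba})/\sqrt2$, where $a<b$. Let $\zeta$ range over the corresponding left-invariant vector fields. Each moves at most two columns.

The Laplacian $\mathcal L=\sum_\zeta\zeta^2$ commutes with right translations. So $u_a=\ln\big(e^{t\mathcal L}[f(w_a)]\big)$ depends only on the column $w_a$. It satisfies $\partial_tu_a=\mathcal Lu_a+\sum_\zeta(\zeta u_a)^2$. With $u=\frac12\sum_au_a$, integration by parts gives
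$$\frac d{dt}\,\mathbb E\,e^u=\mathbb E\Big[e^u\sum_\zeta\Big(\frac12\sum_a(\zeta u_a)^2-\frac14\Big(\sum_a\zeta u_a\Big)^2\Big)\Big].$$
This is non-negative, because for each $\zeta$ at most two of the $\zeta u_a$ are non-zero. Compare $t=0$ with $t\to\infty$. ∎

### 6.2. The largest attainable bias

Fix $n\in\mathcal D$, and put $L=g(n)\ge1$ and $\chi=2^L$. For $k\le n$ define functions $V_k$ on $\mathcal M_k$ by $V_n(0)=0$ and
$$V_n(v)=\max_{(z,z^\perp)}\frac{\big(\|R_{n+1}(z)v\|^2-\|R_{n+1}(z^\perp)v\|^2\big)^2}{\|v\|^2},$$
$$V_{k-1}(v)=\max_{(z,z^\perp)}\Big[V_k(R_k(z)v)+V_k(R_k(z^\perp)v)\Big].$$
The maxima are over orthonormal bases of $\mathbb C^2$. Each $V_k$ is homogeneous of degree two and depends only on the $U_j$ with $k<j\le n$. Let $\|V_k\|$ be its maximum on the unit sphere.

Each $\sqrt{V_k}$ is 3-Lipschitz. For $k=n$, it is a maximum of functions $|\langle v|B|v\rangle|/\|v\|$ with $\|B\|=1$, and these are 3-Lipschitz. The recursion preserves the constant because $v\mapsto(R_k(z)v,R_k(z^\perp)v)$ is an isometry.

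Put $N_k=2^{n-k}$. Below, $\phi$ denotes a uniformly random unit vector in the relevant memory space. Let $A_k$ be the least $A\ge1$ such that
$$\mathbb E_\phi\exp\big(N_k\chi V_k(\phi)/A\big)\le e^{N_k}.$$
By Jensen's inequality, for $a,A\ge1$,
$$\mathbb E_\phi\exp\big(N_k\chi V_k(\phi)/A\big)\le e^{aN_k}\quad\Longrightarrow\quad A_k\le aA.\tag{6.1}$$

**Lemma 6.3.** *The following hold for indices $k,k'\le n$.*

(a) *$A_n\le12$.*

(b) *$\chi\|V_k\|\le CLA_k(1+D_k/N_k)$.*

(c) *If steps $k'+1,\dots,k$ are down and $N_k\le D_k$, then $A_{k'}\le CL^2A_k$.*

(d) *If steps $k'+1,\dots,k$ form an ascent, then $\mathbb E_{U_k}A_{k'}\le CLA_k$.*

*Proof.* (a) The number $V_n(\phi)$ is the squared length of the Bloch vector of the last qubit of $\phi$. Each of its three coordinates $\xi$ is distributed as $2\beta-1$, where $\beta$ has the $\mathrm{Beta}(\chi/2,\chi/2)$ law. Thus
$$\mathbb E\,\xi^{2j}=\frac{(2j-1)!!}{(\chi+1)(\chi+3)\cdots(\chi+2j-1)}\le(2j-1)!!\,\chi^{-j}.$$
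Comparison with a Gaussian gives $\mathbb E\,e^{\chi\xi^2/4}\le\sqrt2$. By convexity, $\mathbb E\,e^{\chi V_n(\phi)/12}\le\sqrt2<e$.

(b) Let $\eta=\chi^{-1/2}$. The unit vectors within distance $\eta$ of a maximizer of $V_k$ have measure at least $(\eta/3)^{2D_k}$. On them, $V_k\ge\|V_k\|/2-9/\chi$ by the Lipschitz bound. Hence
$$\frac{N_k}{A_k}\Big(\frac{\chi\|V_k\|}2-9\Big)\le N_k+2D_k\ln(3/\eta),$$
and $\ln(3/\eta)\le CL$.

*A net of strategies.* For (c) and (d), write $\ell=k-k'$, $d=2^\ell$, $N=N_k$, $N'=N_{k'}=dN$ and $D=D_k$. A *tree basis* of $\mathbb C^d$ is a basis $\mathcal B=(S(x))_{x\in2^\ell}$ given by a strategy $S$. We identify it with the unitary $|x\rangle\mapsto S(x)$. There is an isometry $J:\mathcal M_{k'}\to\mathbb C^d\otimes\mathcal M_k$ with
$$R(y):=R_k(y_\ell)\cdots R_{k'+1}(y_1)=(\langle y|\otimes I)J.$$
Unwinding the recursion gives $V_{k'}=\max_{\mathcal B}V^{\mathcal B}$, where
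$$V^{\mathcal B}(v)=\sum_{y\in\mathcal B}V_k(R(y)v).$$
The tuple $(R(y)v)_{y\in\mathcal B}$ is $(\mathcal B^*\otimes I)Jv$. So, for a unit vector $v$, the quantity $\sqrt{V^{\mathcal B}(v)}$ is 3-Lipschitz in $\mathcal B$ for the operator norm.

A tree basis is a product of $\ell$ controlled unitaries, the $i$th of which is specified by $2^{i-1}$ elements of $U(2)$. Approximate those elements to within $\eta2^{i-\ell-1}$. This gives a fixed $\eta$-net $\mathcal N$ of tree bases with
$$\ln|\mathcal N|\le\sum_{i=1}^\ell2^{i-1}\cdot8\ln\big(3\cdot2^{\ell-i+1}/\eta\big)\le CLd\le CLN'.$$
On the unit sphere, $V_{k'}\le2\max_{\mathcal B\in\mathcal N}V^{\mathcal B}+18/\chi$. Thus, for $A\ge1$,
$$\exp\Big(\frac{N'\chi V_{k'}(\phi)}{2A}\Big)\le e^{9N'}\sum_{\mathcal B\in\mathcal N}\exp\Big(\frac{N'\chi V^{\mathcal B}(\phi)}A\Big).\tag{6.2}$$

(c) By (b) and $N\le D$, we can take $A=CLA_k\ge2A_k$ such that $\theta:=N\chi/(AD)$ satisfies $\theta\|V_k\|\le1/2$. Let $\gamma$ be a standard complex Gaussian vector in $\mathcal M_k$. Its squared norm has the $\mathrm{Gamma}(D,1)$ law and is independent of its direction. Therefore
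$$\mathbb E\,e^{\theta V_k(\gamma)}=\mathbb E_\phi\big(1-\theta V_k(\phi)\big)^{-D}\le\mathbb E_\phi\,e^{2\theta DV_k(\phi)}\le e^N.$$

As all the steps are down, $J$ is unitary. So if $\gamma'$ is a standard Gaussian vector in $\mathcal M_{k'}$, the vectors $R(y)\gamma'$, $y\in\mathcal B$, are independent standard Gaussians. This gives $\mathbb E\,e^{\theta V^{\mathcal B}(\gamma')}\le e^{N'}$.

Apply Jensen's inequality to $\|\gamma'\|^2$, whose mean is $dD$. Since $\theta dD=N'\chi/A$, we get
$$\mathbb E_\phi\exp\big(N'\chi V^{\mathcal B}(\phi)/A\big)\le e^{N'}.$$
Now (6.2) and (6.1) give $A_{k'}\le CLA\le CL^2A_k$.

(d) Fix the unitaries with index greater than $k$. This fixes $V_k$ and $A_k$. For fixed $\phi$ and $\mathcal B$, we have $R(y)\phi=d^{-1/2}w_y$, where the vectors $w_y=U_k(\phi\otimes\bar y)$ are distributed as $d$ columns of a Haar unitary. So $N'V^{\mathcal B}(\phi)=N\sum_yV_k(w_y)$. Lemma 6.2 with $f=\exp(N\chi V_k/A_k)$ yields
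$$\mathbb E_{U_k}\exp\big(N'\chi V^{\mathcal B}(\phi)/(2A_k)\big)\le e^{N'/2}.$$
By (6.2), the quantity $Z=\mathbb E_\phi\exp(N'\chi V_{k'}(\phi)/(4A_k))\ge1$ has $\mathbb E_{U_k}Z\le e^{CLN'}$. By (6.1),
$$A_{k'}\le4A_k\big(1+(\ln Z)/N'\big).$$
Take expectations and use the concavity of $\ln$. ∎

### 6.3. Proof of Theorem 6.1

*Construction:* Fix $n\in\mathcal D$ as above. Let $u(k)$ count the up steps among $k+1,\dots,n$. Then $D_k/N_k=\chi4^{-u(k)}$, so $N_k<D_k$ iff $u(k)<L/2$.

Starting at $k=n$, perform the following round as long as $N_k<D_k$. Go back over the maximal run of down steps ending at $k$, which may be empty. This lands at the end of an ascent. Then go back over that ascent. Since $D_0=1$, the process stops at some $k(n)\ge0$, which depends only on $g$.

Every ascent used ends at an index $k$ with $u(k)<L/2$. Its top has height $g(k)\ge L-u(k)>L/2$, so its length exceeds $\sqrt{L/2}$. Hence there are at most $1+\sqrt L$ rounds. Moreover $k>n/2$, because $(n+L)/2$ of the first $n$ steps are up.

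Put $W_n=\|V_{k(n)}\|$. It depends only on unitaries with index in $(n/2,n]$. By Lemma 6.3(c) and (d), each round multiplies the expectation of $A_k$ by at most $CL^3$. Parts (a) and (b) then give
$$\mathbb E\,W_n\le CL\,(CL^3)^{1+\sqrt L}\,2^{-L}\le C\,2^{-L+L^{3/5}}.$$
Put $W_n=0$ for $n\notin\mathcal D$. The $W_n$ are continuous, and they are uniformly computable when $g$ is computable. Lemma 5.3 provides a $g$-state $\rho$ with $c:=\sum_nW_n<\infty$.

*Verification:* Let $S$ be any strategy and $\nu=\mu_\rho^S$. Put $b(x)=(\nu(x0)-\nu(x1))/\nu(x)$, with $b(x)=0$ if $\nu(x)=0$. If $x\in2^n$ and step $n+1$ is up, then $b(x)=0$. If $n\in\mathcal D$ and $k=k(n)$, then (5.1) and the recursion give
$$\sum_{x\in2^n}\nu(x)b(x)^2\le\sum_{x\in2^n}V_n\big(v_n(S(x))\big)\le\sum_{x\in2^k}V_k\big(v_k(S(x))\big)\le W_n.$$
A bit with probabilities $(1\pm b)/2$ has entropy at least $1-b^2$. By the chain rule, the first $n$ outcomes have entropy at least $n-c$.

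Equivalently, the densities $q_n$ of $\nu$ on the first $n$ bits satisfy $\int q_n\log q_n\,d\mu\le c$. The martingale $(q_n)_n$ is thus uniformly integrable, and $\nu\ll\mu$. This last step is the classical case of the entropy criterion in [4]. ∎

## 7. Attaining a prescribed entropy bound

We prove (3)⇒(1) of Theorem 3.1, together with Theorem 3.2(b). Theorem 6.1 first gives a state with entropy at most $(1+o(1))h(n)$. We then remove the excess by mixing in states with long pure initial segments.

*A state of small rank.* Assume (3). Then $h(n)\to\infty$. Choose $s_n>1$ tending to $1$ so slowly that $a_n=s_nh(n)$ satisfies $\sum_n2^{-a_n}<\infty$. Put $f(0)=1$, and for $n\ge1$ choose an integer $f(n)$ with
$$1\le f(n)-a_n-2a_n^{2/3}\le3.$$
Then $f(n)=(1+o(1))h(n)$. Let $\varphi(t)=2^{-t+t^{2/3}}$. For large $n$ we have $\varphi(f(n))\le2^{-a_n}$, so $\sum_n\varphi(f(n))<\infty$.

The function $f^*(n)=\min_m(f(m)+|n-m|)$ is 1-Lipschitz, and $1\le f^*\le f$. Since $\varphi(t+t')\le\varphi(t)\varphi(t')$,
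$$\sum_n\varphi(f^*(n))\le\sum_m\varphi(f(m))\sum_{j\in\mathbb Z}\varphi(|j|)<\infty.$$
Apply Lemma 5.2 to $f^*$. As $6t^{1/2}+t^{3/5}\le t^{2/3}+C$, the resulting zigzag satisfies the hypothesis of Theorem 6.1. We obtain a locally random $\rho$ with $\operatorname{rank}\rho_n\le2^{f(n)}$.

*Removing the excess.* Choose $\xi\in2^\omega$ all of whose prefixes have positive probability when $\rho$ is measured in the standard basis. Let $\rho^{[m]}$ result from projecting the first $m$ qubits onto $|\xi\restriction m\rangle$ and normalizing. Then $\rho_n^{[m]}$ has rank at most $2^{f(n)}$, and it equals $|\xi\restriction n\rangle\langle\xi\restriction n|$ for $n\le m$.

The state $\rho^{[m]}$ is locally random. Indeed, after any $m$ initial outcomes, the remaining outcomes of a strategy are distributed as under $\mu_\rho^{S'}$ conditioned on the prefix $\xi\restriction m$, for a suitable strategy $S'$ which begins in the standard basis.

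Choose $m_1<m_2<\cdots$ such that $2+(1-2^{-j})f(n)\le h(n)$ for all $n>m_j$, and set
$$\sigma=\sum_{j\ge1}2^{-j}\rho^{[m_j]}.$$
Mixtures of absolutely continuous measures are absolutely continuous, so $\sigma$ is locally random. For $n\le m_1$, the matrix $\sigma_n$ is pure. For $m_j<n\le m_{j+1}$, all summands after the $j$th restrict to the same pure state. The weights have entropy at most $2$, so (2.1) gives
$$H(\sigma_n)\le2+(1-2^{-j})f(n)\le h(n).$$
This proves Theorem 3.1.

*The computable case.* For $h(n)=\log n$, use $a_n=\log n+2\log\log(n+2)$. Then $f$, $f^*$, the zigzag, $\rho$, $\xi$ and $(m_j)_j$ can all be taken computable. Each $\sigma_n$ is a finite rational combination of algebraic matrices, found effectively from $n$. This proves Theorem 3.2(b). ∎

## 8. Separable tests

An observer without entanglement might also measure the qubits out of order, or measure them weakly and return to them. The acceptance operator of any such finite protocol is *separable*: it is a non-negative combination of projections onto vectors $z_1\otimes\cdots\otimes z_n$.

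Call $\rho$ *separably random* if $\rho(T_m)\to0$ whenever the operators $0\le T_m\le I$ are separable and $\tau(T_m)\to0$. Clopen sets of outcomes of a strategy correspond to separable projections, so this implies local randomness. Logarithmic entropy still suffices.

**Theorem 8.1.** *There are a computable state $\rho$ and a constant $c$ such that $H(\rho_n)\le(2+o(1))\log n$ and $\rho(T)\le c\,\tau(T)$ for every separable $T$. In particular, $\rho$ is separably random.*

*Proof. Construction:* Fix a computable 1-Lipschitz $f:\omega\to\{1,2,\dots\}$ with $f(n)=2\log n+(\log n)^{2/3}+O(1)$, and let $g$ be given by Lemma 5.2. Every $g$-state obeys the entropy bound. For all large down steps $k$ we have $D_k\ge k^2(\log k)^6$.

Put $Q_n(z)=2^n\|v_n(z)\|^2$, now for arbitrary tuples of unit vectors. Choose computable $(k+1)^{-2}$-nets $\Lambda_k$ of the unit sphere of $\mathbb C^2$, of size polynomial in $k$. Let $W_1=W_2=0$. For $j\ge1$ and $2^j<n\le2^{j+1}$, let
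$$W_n=\max_{w\in\Lambda_1\times\dots\times\Lambda_n}\big(Q_n(w)-e^{1/j^2}Q_{2^j}(w)\big)_+\le2^n.$$

Let $n$ be large, and fix $w$ and the unitaries with index below $n/8$. Because $g(k)=O(\log k)$, some ascent ends in $[n/8,2^j]$. If the memory vector is zero at that point, $w$ contributes nothing to $W_n$. Otherwise the unitary makes its direction uniform.

From then on, a down step $k$ multiplies $Q$ by $2\beta_k$, where $\beta_k$ has the $\mathrm{Beta}(D_k,D_k)$ law. It leaves a uniform direction independent of $\beta_k$. An ascent preserves $Q$ and produces a fresh uniform direction. So the $\beta_k$ are independent. Their moments, which are of the kind computed in [14], satisfy
$$\mathbb E(2\beta_k)^p=\prod_{0\le i<p}\Big(1+\frac i{2D_k+i}\Big)\le\exp\Big(\frac{p^2}{4D_k}\Big).$$
The sum of $1/D_k$ over the down steps in $(2^j,n]$ is at most $2^{-j}j^{-6}$. Markov's inequality with $p=2^jj^4$ gives
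$$\Pr\big[Q_n(w)>e^{1/j^2}Q_{2^j}(w)\big]\le\exp\big(-\tfrac34\,2^jj^2\big).$$
There are only $\exp(O(2^jj))$ choices of $w$. Hence, for large $n$, we have $\mathbb E_iW_n\le2^{-n}$ whenever $8i<n$. Lemma 5.3 gives a computable $g$-state with $\sum_nW_n<\infty$.

*Verification:* Let $M_n$ be the maximum of $Q_n$ on $\Lambda_1\times\dots\times\Lambda_n$. For $2^j<n\le2^{j+1}$ we have $M_n\le e^{1/j^2}M_{2^j}+W_n$. So the sequence $(M_n)_n$ is bounded.

The norm of a real-linear map is at most $(1-\eta)^{-1}$ times its largest norm on an $\eta$-net of the unit sphere. Applying this to each argument of $v_n$ gives
$$Q_n(z)\le M_n\prod_{k\ge1}\big(1-(k+1)^{-2}\big)^{-2}=4M_n$$
for every unit product vector $z$. By (5.1), $\rho(T)\le4(\sup_nM_n)\,\tau(T)$ when $T=|z\rangle\langle z|$. Take non-negative combinations. ∎

## 9. Discussion and open questions

For computable states, passing all quantum Schnorr tests requires entropy $n-o(n)$ [4], whereas entropy $\log n$ is enough for local randomness. The least possible value of $\limsup_nH(\rho_n)/\log n$ is exactly $1$ for locally random states, for Pauli random states and for computable measurement random states. By Theorem 3.1, adaptivity does not change the attainable entropy bounds.

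For separably random states, Theorems 3.1 and 8.1 only place the corresponding infimum in $[1,2]$. The recursion of Section 6 relies on measuring the qubits in the order in which they are emitted.

**Open question 9.1.** What is the infimum of $\limsup_nH(\rho_n)/\log n$ over separably random states? Does entropy $\log n$ suffice against strategies which measure each qubit once, in an adaptively chosen order?

Our unitaries are found by exhaustive search, although the memories used for Theorems 3.2(b) and 8.1 have dimension polynomial in $n$.

**Open question 9.2.** Can suitable unitaries be computed in time polynomial in $n$?
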